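\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}

\title{Generalised exponential families determine\\ their entropy functions up to a factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
A short proof is given of Naudts' result that non-proportional entropy functions have distinct generalised exponential families. It covers finite and countable alphabets, vanishing probabilities, and entropy terms which depend on the letter. Naudts' uniqueness theorem asserts more, namely that one model whose probabilities cover $(0,1)$ already determines the entropy up to a factor. This is shown to be false as stated. It is proved when the entropy terms do not depend on the letter, the parameter domain is maximal and, for an infinite alphabet with cutoff, the energy levels tend to infinity. None of these three conditions can be dropped.

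\section{Introduction}

The Gibbs distribution maximises the difference between entropy and scaled mean energy. This variational principle \cite{Ru} remains meaningful for other entropy functions, such as that of Tsallis \cite{Ts}. Naudts \cite{Na} used it to attach to each entropy function a class of statistical models, called its generalised exponential family. The central claim of \cite{Na} is that this correspondence is one-to-one, once proportional entropies are identified.

The route taken in \cite{Na} has two stages. First the maximisers are described by means of Bregman divergences, with separate arguments according to whether probabilities can vanish. Next comes the uniqueness theorem, Theorem 4 of \cite{Na}, which can be stated as follows.
\begin{quote}
(U) Let a model $(p_\theta)_{\theta\in\D}$ belong to the families of both $I$ and $\tilde I$. If the numbers $p_{\theta,a}$, with $\theta$ in an open set $\D_0\subset\D$, cover $(0,1)$, then $\tilde I$ is a multiple of $I$.
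\end{quote}

Here the first stage takes one paragraph. The one-to-one correspondence is then obtained in full generality by separating the variables in a single equation, without passing through (U). Statement (U) itself cannot be proved at the strength claimed, because it has counterexamples. It is proved below under three additional conditions, none of which can be omitted. I know of no earlier correction of (U).

Related uniqueness results use a large supply of optimisation problems. Csisz\'ar \cite{Cs} treats selection rules under linear constraints on a finite alphabet. Fudenberg, Iijima and Strzalecki \cite{FIS} recover an additive cost function from sufficiently rich choice data. Domenikos, Chew and Leong \cite[Theorem 5.6]{DCL} consider smooth letter-independent entropies on a finite alphabet, with a rich family of constraints. Separation of variables is a standard device in this subject. The exchange argument of Section 3 is the classical proof of Gibbs' lemma, see \cite{Da}, and the iterations of Section 6 are of a kind familiar from functional equations \cite{Ku}. No result of these works, or of \cite{Na}, is assumed.

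Sections 2 to 4 fix the notation and describe the maximisers. Section 5 proves the one-to-one correspondence, and Section 6 the corrected form of (U). Section 7 checks that Naudts' identity for the Fisher information is unaffected. The counterexamples are in Section 8, and Section 9 contains a short discussion.

\section{Generalised entropies}

The setting is that of \cite{Na}. The alphabet $A$ is finite or countable. An entropy function has the form
\[
I(p)=\sum_{a\in A}h_a(p_a),
\]
where each $h_a$ is continuous and strictly concave on $[0,1]$, with $h_a(0)=h_a(1)=0$, and where $f_a=-h_a'$ exists and is continuous on $(0,1]$. Thus $f_a$ is strictly increasing, and its limit $f_a(0)$ lies in $[-\infty,0)$. One speaks of a \emph{cutoff} when this limit is finite.

Continue $f_a$ to $[1,\infty)$ with slope one. Let $\psi_a$ be its inverse, with $\psi_a(v)=0$ for $v\le f_a(0)$. The function $\psi_a$ is continuous on $\R$ and increases from $0$ to $+\infty$, strictly wherever it is positive.

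Hamiltonians are real functions $H_1,\dots,H_n$ on $A$ which are bounded from below. Write $H=(H_1,\dots,H_n)$. The energies of a distribution $p$ are the numbers $\langle p,H_j\rangle=\sum_ap_aH_j(a)$.

\begin{definition}
A probability distribution with finite entropy and finite energies is an equilibrium state at $\theta\in\R^n$ if it maximises $I(q)-\theta\cdot\langle q,H\rangle$ among the probability distributions $q$ with finite energies.
\end{definition}

Finiteness is made explicit to exclude expressions of the form $\infty-\infty$.

\section{Characterisation}

The next statement takes the place of Lemma 1 and Theorems 1, 2 and 3 of \cite{Na}.

\begin{theorem}\label{char}
A probability distribution $p$ with finite entropy and finite energies is an equilibrium state at $\theta$ if and only if, for some real $\alpha$,
\begin{equation}\label{gibbs}
p_a=\psi_a\bigl(-\alpha-\theta\cdot H(a)\bigr)\qquad\text{for all }a\in A.
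\end{equation}
There is at most one equilibrium state at $\theta$.
\end{theorem}

\begin{proof}
Put $v_a=f_a(p_a)+\theta\cdot H(a)$. Moving mass from a letter $a$ with $p_a>0$ to another letter $b$ changes the maximised quantity at the initial rate $v_a-v_b$, possibly $+\infty$. Hence an equilibrium state satisfies
\begin{equation}\label{exch}
v_a\le v_b\qquad\text{for all }a,b\text{ with }p_a>0.
\end{equation}
This says that $v$ equals a constant $-\alpha$ on the support of $p$ and is at least $-\alpha$ elsewhere, which is equivalent to (\ref{gibbs}). Conversely, (\ref{gibbs}) says that $p_a$ is the unique maximiser on $[0,1]$ of the strictly concave function $h_a(u)-(\alpha+\theta\cdot H(a))u$. Summing over $a$ shows that $p$ does strictly better than every other $q$.
\end{proof}

In particular, an equilibrium state satisfies
\begin{equation}\label{diff}
f_a(p_a)-f_b(p_b)=\theta\cdot\bigl(H(b)-H(a)\bigr)\qquad\text{whenever }p_a,p_b>0.
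\end{equation}

\section{Statistical models}

\begin{definition}
A model $(p_\theta)_{\theta\in\D}$, with $\D\subset\R^n$, belongs to the generalised exponential family of $I$ if there are Hamiltonians $H$ for which each $p_\theta$ is the equilibrium state at $\theta$. It is maximal for $(I,H)$ if $\D$ contains every $\theta$ at which an equilibrium state exists.
\end{definition}

From now on a tilde marks the objects which belong to a second entropy function $\tilde I$. Its Hamiltonians $\tilde H$ need not be related to $H$. The proofs in the next two sections both end with the following observation.

\begin{lemma}\label{norm}
Let $\lambda\in\R$ and $g_a=\tilde f_a-\lambda f_a$. If $g_a$ is constant on $(0,1)$, then $\tilde h_a=\lambda h_a$. If $A=\{a,b\}$ and $g_a(u)=g_b(1-u)$ on $(0,1)$, then $\tilde I=\lambda I$.
\end{lemma}

\begin{proof}
Consider $(\tilde h_a-\lambda h_a)(u)$ in the first case and $(\tilde I-\lambda I)(u,1-u)$ in the second. This function is continuous on $[0,1]$, vanishes at both ends, and has a constant derivative on $(0,1)$. It is therefore zero.
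\end{proof}

\section{Uniqueness theorem}

\begin{theorem}\label{family}
Two entropy functions $I$ and $\tilde I$ have the same generalised exponential family if and only if $\tilde I=\lambda I$ for some $\lambda>0$. For this conclusion it is enough that every maximal model of $I$ belongs to the family of $\tilde I$.
\end{theorem}

\begin{proof}
If $\tilde I=\lambda I$, take $\tilde H=\lambda H$. Assume conversely that the maximal models of $I$ belong to the family of $\tilde I$. With one letter both entropies vanish. Otherwise both are nonnegative and not identically zero, so a factor of proportionality must be positive.

If $A=\{a,b\}$, take as Hamiltonian the indicator of $b$. For $0<x<1$ the distribution $(x,1-x)$ is the equilibrium state at $\theta=f_a(x)-f_b(1-x)$. By (\ref{diff}) for $\tilde I$ one has $\tilde f_a(x)-\tilde f_b(1-x)=\lambda\theta$ with a constant $\lambda$, and Lemma \ref{norm} applies.

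With three or more letters, fix $a\ne b$. Choose a strictly positive probability distribution $r$ on $A\setminus\{a,b\}$ such that $\sum_dh_d(r_d)<\infty$ and $f_d(r_d)\le0$ for all but one $d$. For this it suffices to make all but one of the $r_d$ small enough. Let $H_1$ and $H_2$ be the indicators of $a$ and $b$. Let $H_3$ vanish at $a$ and $b$, and put $H_3(d)=-f_d(r_d)$ elsewhere. For $\alpha\ge0$ define
\[
p_d=\psi_d\bigl(f_d(r_d)-\alpha\bigr)\le r_d\quad(d\ne a,b),\qquad m(\alpha)=\sum_{d\ne a,b}p_d.
\]
By dominated convergence $m$ is continuous, with $m(0)=1$ and $m(\infty)=0$. Complete $p$ by any $p_a=x>0$ and $p_b=y>0$ with $x+y=1-m(\alpha)$. Its entropy and energies are finite, because $0\le p_dH_3(d)\le h_d(p_d)\le h_d(r_d)$ for all but one $d\ne a,b$. By Theorem \ref{char}, $p$ is the equilibrium state at
\[
\theta=\bigl(-\alpha-f_a(x),\,-\alpha-f_b(y),\,1\bigr).
\]
The maximal model for $(I,H)$ belongs to the family of $\tilde I$. Hence (\ref{diff}) gives constants $\lambda,\mu,c$, independent of $x,y,\alpha$, such that
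\begin{equation}\label{sep}
\tilde f_a(x)-\tilde f_b(y)=\lambda f_a(x)-\mu f_b(y)+(\lambda-\mu)\alpha+c.
\end{equation}

Let $\alpha\to\infty$ with $x=y\to\frac12$. Every term other than $(\lambda-\mu)\alpha$ has a finite limit, so $\mu=\lambda$. Now (\ref{sep}) reads $g_a(x)=g_b(y)+c$, and it holds for all $x,y>0$ with $x+y<1$. Thus $g_a$ and $g_b$ are constant on $(0,1)$. Lemma \ref{norm} gives $\tilde h_a=\lambda h_a$ and $\tilde h_b=\lambda h_b$. The first equality determines $\lambda$, and $b$ was arbitrary. Therefore $\tilde I=\lambda I$.
\end{proof}

\section{The case of a single model}

In the previous proof the Hamiltonians could be chosen. In (U) they are given. Below, $E(a)\to\infty$ means that each sublevel set of the function $E$ is finite.

\begin{theorem}\label{single}
Let $(p_\theta)_{\theta\in\D}$ belong to the families of $I$ and $\tilde I$, with Hamiltonians $H$ and $\tilde H$. Let $\D_0\subset\D$ be such that $(0,1)\subset\{p_{\theta,a}:\theta\in\D_0,\ a\in A\}$. Assume that
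\begin{enumerate}
\item[(i)] $h_a=h$ and $\tilde h_a=\tilde h$ do not depend on $a$;
\item[(ii)] the model is maximal for $(I,H)$;
\item[(iii)] if $A$ is infinite and $f(0)>-\infty$, then $\theta\cdot H(a)\to\infty$ for each $\theta\in\D_0$.
\end{enumerate}
Then $\tilde I=\lambda I$ for some $\lambda>0$.
\end{theorem}

The set $\D_0$ need not be open. If $A$ is infinite and $f(0)=-\infty$, then $\theta\cdot H(a)\to\infty$ is automatic for $\theta\in\D$, because $\theta\cdot H(a)=-\alpha-f(p_{\theta,a})$.

The proof follows the model along the multiples $t\theta$ of one parameter. Put $T=\R$ if $A$ is finite. If $A$ is infinite, put $T=(0,\infty)$ in the case with cutoff and $T=(1,\infty)$ otherwise.

\begin{lemma}\label{ray}
Assume (i) and (ii). Let $\theta\in\D$ and $E=\theta\cdot H$, with $E(a)\to\infty$ if $A$ is infinite. Then $t\theta\in\D$ for $t\in T$, and each $p_{t\theta,a}$ is continuous on $T$. As $t\to+\infty$, $p_{t\theta}$ tends to the uniform distribution on the minimisers of $E$.
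\end{lemma}

\begin{proof}
For $(\alpha,t)$ in a compact subset of $\R\times T$, one has
\begin{equation}\label{dom}
\psi(-\alpha-tE(a))\le p_{\theta,a}
\end{equation}
outside a fixed finite set of letters. Indeed, for infinite $A$ with cutoff the left side vanishes when $E(a)$ is large. Without cutoff, use (\ref{gibbs}) and $t>1$. The sum over $a$ of the left side is therefore continuous in $(\alpha,t)$. As a function of $\alpha$ it decreases from $\infty$ to $0$, strictly while positive. So it equals $1$ at a unique $\alpha(t)$, which is continuous in $t$. The resulting distribution has finite entropy and energies, by (\ref{dom}) and because $h$ increases near $0$. By Theorem \ref{char} and (ii) it is $p_{t\theta}$.

No probability exceeds $1$, so $p_{t\theta,a}\le\psi\bigl(f(1)-t(E(a)-\min E)\bigr)$. This bound is summable, and it decreases to $0$ unless $a$ minimises $E$. The mass thus concentrates on the minimisers, which have equal probabilities.
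\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
For $\theta\in\D_0$ write $E=\theta\cdot H$ and $\tilde E=\theta\cdot\tilde H$. To a pair of letters $a,d$ with $E(a)\ne E(d)$ associate
\[
\lambda=\frac{\tilde E(d)-\tilde E(a)}{E(d)-E(a)},\qquad g=\tilde f-\lambda f.
\]
Applying (\ref{diff}) to both entropies gives, for $t\theta\in\D$,
\begin{equation}\label{equal}
g(p_{t\theta,a})=g(p_{t\theta,d})\qquad\text{whenever both probabilities are positive.}
\end{equation}
By Lemma \ref{norm} it suffices to show that one such $g$ is constant on $(0,1)$.

\medskip\noindent\textbf{Infinite alphabet, no cutoff.}
All probabilities are positive. Take any $\theta\in\D_0$. Let $a$ be one of the $m$ minimisers of $E$, and let $d$ be a letter with $E(d)>E(a)$. As $t\to\infty$, $p_{t\theta,d}$ tends continuously to $0$ and $p_{t\theta,a}$ tends to $1/m$. By (\ref{equal}), $g$ has the finite limit $g(0+)=g(1/m)$. Since $f(0)=-\infty$, only one value of $\lambda$ can give a finite limit. So $g$ does not depend on $\theta,a,d$.

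Now (\ref{equal}) with $t=1$ shows that $g(p_{\theta,d})$ has the same value for all $d\in A$. These probabilities accumulate at $0$, so the value is $g(0+)$. By the covering assumption $g$ is constant.

\medskip
In the two remaining cases choose $\theta\in\D_0$ and $a$ with $\frac12<p_{\theta,a}<1$. Then $a$ is the only minimiser of $E$. Let $b$ minimise $E$ among the other letters, and put $x(t)=p_{t\theta,a}$ and $y(t)=p_{t\theta,b}$. By Lemma \ref{ray}, $x(t)\to1$ as $t\to+\infty$.

\medskip\noindent\textbf{Infinite alphabet with cutoff.}
Use the pair $a,b$. Since $p_\theta$ has zeros, Theorem \ref{char} shows that $\tilde f(0)$ is finite. So $g$ is continuous on $[0,1]$. For every letter $d$,
\[
p_{t\theta,d}=\psi\bigl(f(x(t))-t(E(d)-E(a))\bigr).
\]
If $x(t)\ge\delta>0$ along a sequence $t\downarrow0$, each letter would eventually have probability above $\delta/2$, which is impossible. Hence $x(t)\to0$ as $t\downarrow0$, and each $u\in(0,1)$ equals some $x(t)$. For this $t$ one has $0<y(t)<u$ and $g(y(t))=g(u)$. So no point of $(0,1)$ is the least element of its level set of $g$. Level sets are closed, and therefore $g(u)=g(0)$.

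\medskip\noindent\textbf{Finite alphabet.}
Let $N=|A|$, let $c$ maximise $E$, put $z(t)=p_{t\theta,c}$, and use the pair $a,c$. At $t=0$ all probabilities equal $1/N$. The number $x(t)$ is the largest probability for $t\ge0$ and the smallest for $t\le0$. It tends to $0$ as $t\to-\infty$, by Lemma \ref{ray} applied to $-\theta$. Let $J$ be the largest interval around $0$ on which $0<x<1$. Then $x(J)=(0,1)$. Also $y>0$ on $J$, since $y$ is the second largest probability for $t\ge0$, and $y\ge x$ for $t\le0$.

Suppose first that $E(b)=E(c)$. Then $z=(1-x)/(N-1)$, so
\[
g(u)=g\Bigl(\frac{1-u}{N-1}\Bigr),\qquad 0<u<1.
\]
For $N=2$ the second part of Lemma \ref{norm} finishes the proof. For $N\ge3$ the map $u\mapsto(1-u)/(N-1)$ is a contraction, and iteration gives $g(u)=g(1/N)$.

Suppose next that $E(b)<E(c)$, and put $\gamma(t)=g(x(t))$ on $J$. By (\ref{diff}), $\gamma(t)-g(y(t))=\kappa t$ for a constant $\kappa$. For $t\in J\setminus\{0\}$ the value $y(t)$ lies strictly between $x(t)$ and $z(t)$. Since $x(0)=z(0)$, the intermediate value theorem gives an $s$ with $0\le s/t<1$ and $y(t)\in\{x(s),z(s)\}$. By (\ref{equal}), in either case
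\[
\gamma(t)=\gamma(s)+\kappa t.
\]
For $t=0$ take $s=0$. Repeating this step produces a monotone sequence $t=t_0,t_1,\dots$ between $t$ and $0$. At its limit $y$ coincides with $x$ or with $z$, so the limit is $0$. Consequently
\begin{equation}\label{sign}
\gamma(t)-\gamma(0)=\lim_{k\to\infty}\kappa\,(t_0+\dots+t_k),
\end{equation}
which has the sign of $\kappa t$.

Finally take $t<0$ in $J$. Then $1/N<z(t)<1$, so $z(t)=x(t')$ for some $t'>0$ in $J$. By (\ref{equal}), $\gamma(t)=\gamma(t')$. Since $t$ and $t'$ have opposite signs, (\ref{sign}) forces $\kappa=0$. By (\ref{sign}) again $\gamma$ is constant, and hence so is $g$.
\end{proof}

\section{Generalised Fisher information}

The other principal result of \cite{Na}, which gives equality in the generalised Cram\'er--Rao bound, needs only Theorem \ref{char}. The computation below is essentially that of Naudts.

Let $A$ be finite and let each $f_a$ have a positive derivative. Let $p_\theta$ be a model in the family of $I$ which is differentiable on an open set of parameters, as the definition of the scores presupposes. The escort distribution $P$ is carried by the support of $p_\theta$, where it equals $P_a=1/(Zf_a'(p_{\theta,a}))$, with normalising constant $Z$. The scores are $X_{i,a}=\partial_ip_{\theta,a}/P_a$. Let $\sigma$ be the covariance matrix of $H$ under $P$, and let $\Phi(\theta)=I(p_\theta)-\theta\cdot\langle p_\theta,H\rangle$.

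\begin{proposition}
Under these assumptions, $\langle P,X_iX_j\rangle=Z\,\partial_i\partial_j\Phi=Z^2\sigma_{ij}$.
\end{proposition}

\begin{proof}
A vanishing probability is at its minimum and has zero derivative. Hence $\langle P,X_i\rangle=\sum_a\partial_ip_{\theta,a}=0$. Differentiating (\ref{diff}) shows that $X_i+ZH_i$ is constant on the support. So $X_i=-Z(H_i-\langle P,H_i\rangle)$, and $\langle P,X_iX_j\rangle=Z^2\sigma_{ij}$. The numbers $v_a$ of (\ref{exch}) are constant on the support, which gives $\partial_j\Phi=-\langle p_\theta,H_j\rangle$. Therefore $\partial_i\partial_j\Phi=-\langle P,X_iH_j\rangle=Z\sigma_{ij}$.
\end{proof}

\section{Counterexamples}

Each example satisfies the hypotheses of (U) and two of the conditions (i)--(iii), but not the conclusion. In all three, $n=1$ and $\tilde H=H$. The function $k\ge0$ is smooth on $\R$, not identically zero, and has compact support in the interval indicated. The number $\epsilon>0$ is small enough to preserve strict concavity.

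\paragraph{Without (i).}
Take $A=\{0,1,2\}$, $h(u)=-u\ln u$, $H=(0,1,1)$ and $\D=\D_0=\R$. Then
\[
p_\theta=(x,y,y),\qquad x=1-2y=\frac1{1+2e^{-\theta}},
\]
and $x$ covers $(0,1)$. With $k$ supported in $(\frac12,1)$, put
\[
\tilde h_0(u)=h(u)+2\epsilon k(u),\qquad \tilde h_1(u)=\tilde h_2(u)=h(u)-\epsilon k(1-2u).
\]
At $p_\theta$ all three numbers $v_a$ change by the same amount $-2\epsilon k'(x)$. So (\ref{exch}) persists, and the model belongs to both families. The two entropies are equal and positive at the uniform distribution. But if $u$ maximises $k$, they differ at $(u,1-u,0)$ by $\epsilon(2k(u)-k(2u-1))>0$. They are not proportional.

\paragraph{Without (ii).}
Keep $A$, $h$, $H$ and $k$. Use for all three letters the function
\[
\tilde h(u)=h(u)+2\epsilon k(u)-\epsilon k(1-2u),
\]
and restrict the model to $\D=\D_0=(\ln\frac23,\infty)$. Now $x$ covers $(\frac14,1)$ and $y$ covers $(0,\frac38)$. On these ranges $k'(1-2x)=k'(y)=0$, so the $v_a$ again all change by $-2\epsilon k'(x)$. The same two distributions as before show that the entropies are not proportional.

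\paragraph{Without (iii).}
Take $A=\{0,1,2,\dots\}$, $h(u)=\frac12u(1-u)$ and $H=(0,1,3,9,9,9,\dots)$. Here $f(u)=u-\frac12$, and Theorem \ref{char} gives
\[
p_\theta=\begin{cases}
\frac13(1+4\theta,\,1+\theta,\,1-5\theta,\,0,\dots),&\frac1{23}\le\theta\le\frac15,\\[2pt]
\frac12(1+\theta,\,1-\theta,\,0,\dots),&\frac15\le\theta\le1,\\[2pt]
(1,0,\dots),&\theta\ge1.
\end{cases}
\]
Let $\D=[\frac1{23},\infty)$ and let $\D_0$ be its interior. On $\D_0$ the first probability covers $(\frac9{23},1]$ and the second covers $[0,\frac25]$. These intervals overlap. With $k$ supported in $(\frac6{23},\frac8{23})$, put
\[
\tilde h=h+\epsilon K,\qquad K(u)=k(u)-k(1-u).
\]
A coordinate of $p_\theta$ can lie in the support of $K$ only when $\frac7{23}<\theta<\frac{11}{23}$. There $v_0$ and $v_1$ change by the same amount, because $K'(u)=K'(1-u)$. For $d\ge2$ the unperturbed difference $v_d-v_0$ is at least $(5\theta-1)/2>\frac6{23}$. Hence (\ref{exch}) persists on all of $\D$ when $\epsilon\max|K'|\le\frac6{23}$.

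The model is maximal for both entropies. Indeed, in an equilibrium state $p$ the letters $d\ge3$ have equal probabilities, which must vanish. Let $r=p_{1/23}=(9,8,6,0,\dots)/23$. For $\theta<\frac1{23}$ and $p_a>0$, inequality (\ref{exch}) with $b=3$ would give
\[
f(p_a)-f(0)\le\theta\,(9-H(a))<\frac{9-H(a)}{23}=f(r_a)-f(0).
\]
The same holds for $\tilde f$, which agrees with $f$ at $0$ and at each $r_a$. Thus $p_a<r_a$ on the support of $p$, contrary to normalisation.

The entropies are equal and positive at $(\frac12,\frac12,0,\dots)$. If $k(u)>0$, they differ at $(u,u,1-2u,0,\dots)$ by $\epsilon(2k(u)+k(1-2u))>0$. So (U) fails even for smooth, letter-independent entropies with a common maximal model.

\section{Discussion}

The one-to-one correspondence announced in \cite{Na} holds in the generality of that paper. Its proof needs only the exchange inequality (\ref{exch}) and the separation of variables in (\ref{sep}). It uses no divergences, and it treats the cases with and without cutoff together.

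Distinct families can nevertheless share a model whose probabilities cover $(0,1)$. The gap in the proof of (U) is at equation (34) of \cite{Na}, which in the present notation reads $\tilde f_a(u)=\gamma_a(\theta)+\lambda_af_a(u)$. This relation is obtained at $u=p_{\theta,a}$, but it is then integrated over $u$ with $\theta$ held fixed. In the first example of Section 8 it holds with $\lambda_a=1$ and $\gamma_a(\theta)=-2\epsilon k'(p_{\theta,0})$, which is not constant. Proving constancy is the task of Section 6, which for that reason is longer than the argument it repairs.

Condition (i) excludes letter-dependent entropies, such as that of the percolation example in \cite{Na}. Theorem \ref{family} applies to them, but no claim is made here about which single models determine them.

\end{document}
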